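# Average performance of polynomial-time heuristics for the integer knapsack problem: an equivalence with worst-case lattice approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how closely a polynomial-time heuristic can fill an integer knapsack. Suppose the capacity is 1, the $n$ weights are independent and uniform on $(0,1)$, and values equal weights. We give a randomized polynomial-time heuristic with expected waste $\exp(-\Omega(\ln^3 n/\ln\ln n))$. With probability tending to one, every greedy ordering wastes at least $\exp(-9\ln^2 n)$. The guarantee follows from a distribution-free bound for arbitrary weights and values. That bound requires that many units of a densest item fit, and it is expressed through the average integrality gap at a smaller capacity. We prove that improving the bound for uniform instances, improving the distribution-free bound, and improving worst-case approximation of short independent lattice vectors are equivalent tasks. Under a hypothesis on the hardness of the last problem, the exponent 3 is optimal.

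*Keywords:* Heuristics; Integer programming; Knapsack; Average-case complexity; Lattice reduction

## 1. Introduction

In the integer knapsack problem, any number of units of each of $n$ items may be packed, and the aim is to maximize value within a weight limit. The problem is NP-hard. Greedy heuristics give constant performance ratios, and approximation schemes give any inverse-polynomial relative error in polynomial time [10]. On typical data, however, solutions can exist whose error is far smaller than any inverse polynomial. We ask how much of this accuracy a fast heuristic can reach.

Kohli, Krishnamurti and Mirchandani [13] sought average-case guarantees that do not depend on a particular distribution. They bound the expected performance of two greedy heuristics in terms of $p$, the least probability that a step agrees with an optimal solution. They ask for the value of $p$ under specific distributions, and for bounds that improve when many units fit. Their experiments omit subset-sum instances, in which values equal weights and densities give no guidance. We show that uniformly random instances of this class govern a distribution-free guarantee for general weights and values.

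The closest earlier results concern binary variables. The differencing method of Karmarkar and Karp [11] partitions $n$ random numbers with error $\exp(-\Theta(\ln^2 n))$ [22], and the same precision is attainable for random modular subset sums [6]. Vafa and Vaikuntanathan [21] show that partitioning error $\exp(-(\ln n)^{3+\varepsilon})$ would improve worst-case lattice algorithms. They ask where between 2 and 3 the true exponent lies, and whether lattice algorithms can help. We answer the corresponding questions for integer variables. Our heuristic repeats items, so it does not settle their binary problem.

The idea is as follows. With $d$ items of weight about $1/k$, where $k$ is much larger than $d$, there are $k^{\Omega(d)}$ feasible mixtures. If their weights are evenly spread, one of them wastes only $k^{-\Omega(d)}$. Finding it is a lattice problem in which an approximation factor $k^{\Omega(1)}$ is harmless. Block reduction attains that factor in time polynomial in $k$ for $d$ up to order $\ln^2k/\ln\ln k$. In an arbitrary instance the weights need not be evenly spread, and the items differ in density. We show that random bundles of items can play the same role whenever optimal solutions are good on average at some smaller capacity.

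Our main results are the following.

* **Every instance (Theorem 5).** Suppose the data are rational, $k$ is large, and at least $kn$ units of a densest item fit. Let $\Gamma$ be the average relative integrality gap at capacities about $kn$ times smaller. In time polynomial in $k$ and the input length, a randomized heuristic has expected performance ratio at least
$$1-\Gamma-\exp(-c\ln^3k/\ln\ln k),$$
where $c>0$ is an absolute constant.
* **Uniform subset-sum instances (Theorem 8).** Expected waste $\exp(-\Omega(\ln^3n/\ln\ln n))$ is attainable in polynomial time.
* **Equivalence (Theorem 10).** Either error exponent can be increased by a power of $\ln$ or $\ln\ln$ if and only if the worst-case trade-off for the shortest independent vectors problem can be improved correspondingly. An improvement on just an inverse-polynomial fraction of uniform instances suffices.

Table 1 compares these results with the greedy and optimal solutions. We also show that $p\to0$ on these instances for every greedy rule. All the results are asymptotic, and we make no claim about practical running times.

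**Table 1.** Waste on uniform subset-sum instances

| Method | Waste |
|---|---|
| Total-value greedy | order $1/(n\ln n)$, in probability |
| Best greedy ordering | at least $\exp(-9\ln^2n)$, with high probability |
| Bundle heuristic | $\exp(-\Omega(\ln^3n/\ln\ln n))$, in expectation |
| Any polynomial-time heuristic, under Hypothesis L of Section 4 | cannot attain $\exp(-(\ln n)^{3+\varepsilon})$ |
| Optimum | $\exp(-(1+o(1))\pi\sqrt{2n/3})$, in probability |

Several ingredients are known. Working modulo the weight of a densest item goes back to Gomory [9]. The lattice embedding is of the kind used by Lagarias and Odlyzko [15], and choosing a favourable dimension is standard in cryptanalysis [18]. Polynomial-time algorithms for unbounded subset sum with very large targets appear in [1]. Our hardness reduction adapts those of Ajtai [2], Micciancio and Regev [17], and their one-dimensional forms [5,19,21]. The new parts are the distribution-free guarantee, the precision it attains, and the resulting equivalence.

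Section 2 gives the notation and the heuristic, and Section 3 analyses it. Section 4 proves the equivalence. Section 5 treats greedy and optimal solutions, and Section 6 lists open questions.

## 2. Notation and heuristic description

Item $i$ has weight $0<w_i\le1$ and value $v_i>0$. Let $Z(C)$ be the optimal value at capacity $C$. The capacity to be filled is 1. Item 1 is any designated item of greatest density. Put $a=w_1$, scale the values so that $v_1=w_1$, and put $\ell_i=w_i-v_i\ge0$.

The linear relaxation at capacity $C$ has value $C$. A feasible vector $x$ falls short of it by
$$C-v\cdot x=(C-w\cdot x)+\ell\cdot x .$$
We call this quantity the *gap* of $x$, and its first term the *waste*. Since $Z(1)\le1$, the performance ratio $v\cdot x/Z(1)$ is at least $v\cdot x$. For $r\ge a$, define the average relative integrality gap by
$$\Gamma(r)=\frac1r\cdot\frac1a\int_{r-a}^{r}\bigl(C-Z(C)\bigr)\,dC\in[0,1].$$

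In a *uniform instance*, the $w_i$ are independent and uniform on $(0,1)$, and $v_i=w_i$. A heuristic reads binary digits of these weights, and an infeasible output counts as waste 1. All other inputs are rational. Algorithms may be randomized. "With high probability" means with probability tending to one.

We write $\|t\|$ for the distance from $t$ to the nearest integer and $|y|$ for Euclidean length. Lattices are rational and of full rank. For a lattice $\Lambda\subset\mathbb R^d$, let $\lambda_j(\Lambda)$ be the least radius of a ball about the origin containing $j$ independent lattice vectors. The dual lattice $\Lambda^*$ consists of the vectors having integer inner product with all of $\Lambda$. To *solve SIVP within factor $\gamma$* is to find, from a basis, $d$ independent lattice vectors of length at most $\gamma\lambda_d(\Lambda)$, with probability at least $1/2$. Repeating and keeping the best valid output reduces the failure probability exponentially.

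The heuristic has positive integer parameters $k,H,d$. We put $r=1/(kn)$ and assume
$$a\le r,\qquad (d+1)^2\le H,\qquad 10H^5\le k. \tag{1}$$
A quotient with denominator $\ell_i=0$ is read as infinity.

**Procedure BUNDLE**

For each $g\in\{1,\frac12,\frac14,\dots\}$ with $g\ge H^{-d/2}$, do the following.

1. Set $U_i:=\min\{r/w_i,\ 4rg/\ell_i\}$ and $I:=\{i:U_i\ge1\}$. For $i\in I$, let $N_i$ be the least power of two with $N_i\ge HU_i$.
2. Draw independent *bundles* $z_1,\dots,z_d\in\mathbb Z^n$. Their coordinates are independent, uniform on $\{0,\dots,N_i-1\}$ for $i\in I$, and zero otherwise. Set $u_j:=w\cdot z_j$.
3. Set $K:=a/(8rg)$ and
$$\Lambda:=\Bigl\{\Bigl(y_1,\dots,y_d,\ K\bigl(y_0+\textstyle\sum_{j=1}^d y_ju_j/a\bigr)\Bigr):y_0,\dots,y_d\in\mathbb Z\Bigr\}.$$
4. Solve SIVP for $\Lambda$ within factor $H$, with failure probability at most $H^{-d}$.
5. Express $(H^3,\dots,H^3,K/a-H^3)$ in the vectors found, and round each coefficient to a nearest integer. Let $y_0,\dots,y_d$ describe the resulting lattice point.
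6. If $y_1,\dots,y_d\ge0$ and $\sum_{j\ge1}y_ju_j\le1$, pack $y_j$ copies of each bundle $j$ and as many further units of item 1 as fit. Record this solution.

Return the best recorded solution, or the empty solution if there is none.

## 3. Bundle heuristic

We first state the facts about lattices that we use.

**Theorem 1.** *Let $\Lambda$ be a lattice of dimension $d$, given by a basis.*

1. *[4] $\lambda_d(\Lambda)\lambda_1(\Lambda^*)\le d$.*
2. *[3,8,20] For every integer $b\ge2$, SIVP can be solved within factor $\sqrt d\,b^{O(1+d/b)}$, in time $2^{O(b)}$ times a polynomial in the input length.*
3. *[16, Lemma 7.1] From $d$ independent lattice vectors of length at most $M$, a basis with vectors of length at most $dM$ can be computed in polynomial time.*

Part 2 is usually stated for a shortest vector. Applying that algorithm to successive orthogonal projections gives the form above, with the extra factor $\sqrt d$; see [16, Chapter 7].

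Lemmas 2–4 analyse one pass of the procedure. The first shows that a small average gap prevents the useful weights from all lying close to a common grid.

**Lemma 2.** *Let $g\ge\Gamma(r)$. For every integer $h$ with $0<h<K/2$, some $i\in I$ satisfies $\|hw_i/a\|\ge1/(8U_i)$.*

**Proof.** Suppose the claim fails for $h$. Choose $C$ uniformly from $[r-a,r]$. The mean of $C-Z(C)$ is at most $rg$, so $C-Z(C)\le4rg$ with probability at least $3/4$.

For such a $C$, let $x$ be optimal. Then $w\cdot x\le r$ and $\ell\cdot x\le4rg$. Hence $x$ uses only items of $I$, and
$$\sum_{i\in I}\frac{x_i}{U_i}\le\frac{w\cdot x}{r}+\frac{\ell\cdot x}{4rg}\le2.$$
By our supposition, $\|h\,w\cdot x/a\|\le1/4$. Also $0\le C-w\cdot x\le4rg=a/(2K)$. Therefore $hC/a$ lies, modulo 1, in the arc $[-1/4,\ 1/4+h/(2K)]$. This arc has length less than $3/4$. But $hC/a$ is uniform modulo 1, a contradiction. □

The item supplied by Lemma 2 depends on $h$, and we do not need to identify it. A random bundle combines all the items, and so works for every $h$.

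**Lemma 3.** *Let $g\ge\max\{\Gamma(r),H^{-d/2}\}$. With probability at least $1-(13/\sqrt H)^d$,*
$$\lambda_{d+1}(\Lambda)\le2(d+1)H .$$

**Proof.** Let $u$ be the weight of one bundle, and let $0<h<K/2$ be an integer. The expectation of $e^{2\pi\mathrm i hu/a}$ is a product over the items, with factors of modulus at most 1. Summing the geometric series for the item given by Lemma 2 yields
$$\bigl|E\,e^{2\pi\mathrm i hu/a}\bigr|\le\frac1{2N_i\|hw_i/a\|}\le\frac4H. \tag{2}$$

The Fejér kernel
$$F(t)=\sum_{|l|<H}\Bigl(1-\frac{|l|}H\Bigr)e^{2\pi\mathrm i lt}=\frac1H\Bigl(\frac{\sin\pi Ht}{\sin\pi t}\Bigr)^2$$
is nonnegative, and is at least $4H/\pi^2$ when $\|t\|\le1/(2H)$. If $1\le h\le K/(2H)$, then (2) applies to $|l|h$ for all $0<|l|<H$. Thus $E\,F(hu/a)\le5$, and
$$\Pr\Bigl[\|hu/a\|\le\frac1{2H}\Bigr]\le\frac{5\pi^2}{4H}<\frac{13}H. \tag{3}$$

The dual lattice consists of the vectors
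$$(m_1-hu_1/a,\ \dots,\ m_d-hu_d/a,\ h/K),\qquad m_1,\dots,m_d,h\in\mathbb Z .$$
Suppose a nonzero one has length at most $1/(2H)$. Then $h\ne0$, and after a change of sign $1\le h\le K/(2H)$. Moreover $\|hu_j/a\|\le1/(2H)$ for every $j$.

Since $a\le r$, we have $K\le H^{d/2}$. By (3) and the independence of the bundles, such a vector exists with probability at most $H^{d/2}(13/H)^d$. If none exists, Theorem 1(1) gives the result. □

The next lemma turns short lattice vectors into a packing with nonnegative multiplicities.

**Lemma 4.** *Under (1), BUNDLE returns a feasible $x$ with*
$$E[v\cdot x]\ge1-\Gamma(r)-3(13/\sqrt H)^d .$$

**Proof.** Let $g_0=\max\{\Gamma(r),H^{-d/2}\}$, and consider the pass with $g_0\le g<2g_0$. Suppose that the conclusion of Lemma 3 holds and that Step 4 succeeds.

The $d+1$ vectors found have length at most $2(d+1)H^2$. Rounding therefore moves the target by at most $(d+1)^2H^2\le H^3$. It follows that $0\le y_j\le2H^3$ for $j\ge1$, and
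$$1-16H^3rg\le ay_0+\sum_{j\ge1}y_ju_j\le1. \tag{4}$$

Since $N_i<2HU_i$, each bundle satisfies $u_j\le2nHr$ and $\ell\cdot z_j\le8nHrg$. Using $4d\le(d+1)^2\le H$ and $nr=1/k$, we obtain
$$\sum_{j\ge1}y_ju_j\le\frac{H^5}k\le1,\qquad \sum_{j\ge1}y_j\,\ell\cdot z_j\le\frac{4H^5g}k .$$
Thus Step 6 records a solution. By (4) it adds at least $y_0$ units of item 1, so its waste is at most $16H^3rg\le H^5g/k$. As $\ell_1=0$, its gap is at most $5H^5g/k\le g/2<g_0$.

Our two suppositions fail with total probability at most $(13/\sqrt H)^d+H^{-d}$, and the gap never exceeds 1. Since $g_0\le\Gamma(r)+H^{-d/2}$, the bound follows. □

**Theorem 5.** *There are constants $c>0$ and $k_0$, and a randomized heuristic, with the following property. Given any rational instance and any integer $k\ge k_0$ with $a\le1/(kn)$, it runs in time polynomial in $k$ and the input length, and returns a feasible $x$ with*
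$$E\Bigl[\frac{v\cdot x}{Z(1)}\Bigr]\ge E[v\cdot x]\ge1-\Gamma\Bigl(\frac1{kn}\Bigr)-\exp\Bigl(-c\,\frac{\ln^3k}{\ln\ln k}\Bigr).$$

**Proof.** Take $H=\lfloor(k/10)^{1/5}\rfloor$ and $d=\lfloor c_0\ln^2H/\ln\ln H\rfloor-1$. Apply Theorem 1(2) with $b=\lceil\ln H\rceil$. If the constant $c_0>0$ is small and $H$ is large, this solves SIVP within factor $H$ in all dimensions up to $d+1$, in time polynomial in $H$ and the input length.

Condition (1) holds for large $k$. There are $O(d\ln H)$ passes, and all numbers have polynomial length. Finally, $3(13/\sqrt H)^d=\exp(-\Omega(d\ln H))$, so Lemma 4 gives the bound. □

Theorem 5 holds instance by instance. It can therefore be averaged over any distribution on instances with $a\le1/(kn)$, whatever the dependence among weights and values. To apply it to uniform instances we use a standard moment argument, of the kind used in [12].

**Lemma 6.** *Let $\theta$ be uniform on $(\mathbb R/\mathbb Z)^m$. Let $X\subset\mathbb Z^m$ consist of $N$ nonzero vectors, and fix an arc of length $\delta$.*

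1. *The probability that some $\theta\cdot x$, $x\in X$, lies in the arc is at most $\delta N$.*
2. *If no two vectors of $X$ are parallel, the probability that none does is at most $1/(\delta N)$.*

**Proof.** Each $\theta\cdot x$ is uniform, which proves part 1. If $x$ and $x'$ are linearly independent, then $\theta\mapsto(\theta\cdot x,\theta\cdot x')$ is a surjective homomorphism onto $(\mathbb R/\mathbb Z)^2$. Its two components are therefore independent. The number of points in the arc then has mean $\delta N$ and variance at most $\delta N$, and Chebyshev's inequality proves part 2. □

**Lemma 7.** *Suppose a heuristic has the guarantee on $E[v\cdot x]$ in Theorem 5, with the last term replaced by $\epsilon(k)$. Put $m=\lceil n^{1/5}\rceil$. Then some polynomial-time heuristic has expected waste at most $\epsilon(m)+2^{-m/2}$ on uniform instances, for all large $n$.*

**Proof.** Keep the $m+1$ lightest items. Let $t$ be the largest of their weights, and designate that item as item 1. Round the weights up to multiples of $2^{-n}$, and set values equal to the rounded weights. Apply the given heuristic with $k=m$, so that $r=1/(m(m+1))$. If its hypothesis fails, return the empty solution.

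Put $\zeta=2^{-n/2}$. Call the instance *good* if all weights are at least $\zeta$, no two agree in their first $n$ binary digits, and $t\le r/(2m)$. The first two conditions fail with probability $2^{-\Omega(n)}$. The number of weights below $r/(2m)$ is binomial with mean of order $m^2$, so the third fails with probability $e^{-\Omega(m^2)}$. For large $n$, a good instance satisfies the heuristic's hypothesis.

Let $Z$ and $\widetilde Z$ refer to the retained items before and after rounding. Condition on a value $t\le r/(2m)$. The other $m$ retained weights, divided by $t$, form a uniform vector $\theta\in(0,1)^m$.

At a fixed capacity $C'\ge mt$, each of the $N=2^m-1$ nonzero vectors $x\in\{0,1\}^m$ fits. Completing $x$ with item 1 leaves waste $t$ times the fractional part of $C'/t-\theta\cdot x$. Lemma 6(2) gives
$$E[C'-Z(C')\mid t]\le\int_0^1\min\Bigl\{1,\frac1{\delta N}\Bigr\}\,d\delta=\frac{1+\ln N}{N}.$$

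On a good instance, rounding multiplies each weight by at most $1+\zeta$. Hence $\widetilde Z(C)\ge Z(C-\zeta)$ for $\zeta\le C\le1$. Every capacity $C$ in the integral defining the rounded instance's $\Gamma(r)$ satisfies $C-\zeta\ge mt$. So good instances contribute at most
$$\frac1r\Bigl(\zeta+\frac{1+\ln N}N\Bigr)=O(m^32^{-m})$$
to the expectation of $\Gamma(r)$.

The returned solution is feasible for the true weights. On a good instance, restoring them adds at most $\zeta$ to its waste. Summing the errors proves the lemma. □

Theorem 5 and Lemma 7 together give the following.

**Theorem 8.** *On uniform instances, a randomized polynomial-time heuristic has expected waste $\exp(-\Omega(\ln^3n/\ln\ln n))$. Its expected performance ratio is at least one minus this quantity.*

## 4. Arbitrary polynomial-time heuristics

We now show that any better heuristic for uniform instances yields a better algorithm for all lattices. The next lemma follows the scheme of [2,17,21]. It stores the lattice coordinates of a short random vector in consecutive digits of one weight.

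**Lemma 9.** *Suppose a heuristic runs in time $T$ on uniform instances with $n$ items, and has waste at most $\delta$ with probability at least $\sigma$. Let $B=\lceil4n/\sigma\rceil$, and let $Q$ be the least power of two with $Q\ge12Bd^2$. If $\delta\le Q^{-d}$, then SIVP in dimension $d$ can be solved within factor $2B^2d^3$, in time polynomial in $T$, $B$ and the input length.*

**Proof.** Scale the lattice so that $\Lambda\subseteq\mathbb Z^d$, and write $\lambda=\lambda_d(\Lambda)$. Suppose we hold $d$ independent lattice vectors of length at most $M$. We show how to halve $M$ whenever
$$M\ge2B^2d^3\lambda. \tag{5}$$
By Theorem 1(3), compute a basis matrix $A$ whose columns have length at most $dM$.

*A trial.* Put $\rho=M/(4Bd)$. Independently draw $\xi_1,\dots,\xi_n$ uniformly from $[-\rho,\rho]^d$ and $\omega_1,\dots,\omega_n$ uniformly from $(0,1)$. Taking floors coordinatewise, define
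$$z_i=\lfloor QA^{-1}\xi_i\rfloor,\qquad w_i=\sum_{j=1}^d(z_{ij}\bmod Q)\,Q^{-j}+\omega_iQ^{-d}.$$
Run the heuristic on these weights for at most $T$ steps. From its output $x$, form the lattice vector
$$b=A\Bigl\lfloor\frac1Q\sum_ix_iz_i+\Bigl(\frac12,\dots,\frac12\Bigr)\Bigr\rfloor .$$
Call the trial *successful* if $x$ is feasible, its waste is at most $Q^{-d}$, and $\sum_ix_i\le B$.

*A successful trial gives $|b|\le M/2$.* Modulo 1, the number $Q^{j-1}w_i$ is within $1/Q$ of $z_{ij}/Q$. Also $Q^{j-1}w\cdot x$ is within $1/Q$ of the integer $Q^{j-1}$. Thus $\sum_ix_iz_{ij}/Q$ is within $(B+1)/Q$ of an integer. It is also within $B/Q$ of coordinate $j$ of $A^{-1}\sum_ix_i\xi_i$. Consequently
$$|b|\le\Bigl|\sum_ix_i\xi_i\Bigr|+d\cdot dM\cdot\frac{2B+1}Q\le\frac M4+\frac M4 .$$

*Trials often succeed.* Translating $\xi_i$ by a vector $f$ changes its distribution by at most $d|f|/(2\rho)$ in total variation. By (5), this is at most $1/B$ whenever $|f|\le d\lambda$.

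Take $f$ independent of $\xi_i$ and uniform on the Voronoi cell of $\Lambda$. Every point of space is within $d\lambda/2$ of $\Lambda$, so $|f|\le d\lambda$. The vector $\xi_i+f$ is exactly uniform modulo $\Lambda$, and so would produce an exactly uniform weight. Our instance is therefore within total variation $n/B$ of a uniform instance.

In a uniform instance, all weights are at least $1/B$ except with probability at most $n/B$. In that case every feasible $x$ has $\sum_ix_i\le B$. So a trial succeeds with probability at least $\sigma-2n/B\ge\sigma/2$.

*Trials find new directions.* Fix a proper subspace $S$ of $\mathbb R^d$, and choose $f\in\Lambda\setminus S$ with $|f|\le\lambda$. A successful $x$ is nonzero. Let $E_i$ be the event that the trial succeeds and $i$ is the first index with $x_i>0$.

Replacing $\xi_i$ by $\xi_i+f$ adds $QA^{-1}f\in Q\mathbb Z^d$ to $z_i$. With all other randomness fixed, the weights and $x$ do not change, while $b$ becomes $b+x_if$. This translation therefore maps $E_i\cap\{b\in S\}$ into $E_i\cap\{b\notin S\}$, so
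$$\Pr[E_i,\ b\notin S]\ge\Pr[E_i,\ b\in S]-1/B .$$
Summing over $i$ gives
$$\Pr[\text{success},\ b\notin S]\ge\tfrac12(\sigma/2-n/B)\ge\sigma/8 .$$

*Iteration.* In each round, repeat the trial. Keep $b$ whenever $|b|\le M/2$ and $b$ is independent of the vectors already kept. Under (5), polynomially many trials collect $d$ vectors, except with exponentially small probability. We then halve $M$ and begin another round.

Start with the input basis, and stop at the first round that fails. Nonzero integer vectors have length at least 1, so there are polynomially many rounds. With probability at least $3/4$, condition (5) is false when we stop, and the vectors held at the start of that round solve the problem.

Only finite precision is needed. The entries of $A^{-1}$ and $\rho$ have polynomial length, so polynomially many random digits of $\xi_i$ determine $z_i$, except with exponentially small probability. The digits of $\omega_i$ are generated when the heuristic reads them. □

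We can now state the equivalence. Fix rational numbers $\alpha>0$ and $\alpha'$, and put
$$D(t)=(\ln t)^{\alpha}(\ln\ln t)^{\alpha'}.$$
Then $D(t)\to\infty$, and $D(t^\kappa)=\Theta(D(t))$ for each fixed $\kappa>0$.

**Theorem 10.** *The following are equivalent. Each asserts the existence of a randomized algorithm and a constant $c>0$ that work for all sufficiently large $n$, $n$, $k$ and $H$, respectively.*

*(a) For some constant $s$, a polynomial-time heuristic has waste at most $n^{-cD(n)}$ with probability at least $n^{-s}$ on uniform instances.*

*(b) A polynomial-time heuristic has expected waste at most $n^{-cD(n)}$ on uniform instances.*

*(c) For every rational instance with $a\le1/(kn)$, a heuristic running in time polynomial in $k$ and the input length returns a feasible $x$ with*
$$E[v\cdot x]\ge1-\Gamma(1/(kn))-k^{-cD(k)}.$$

*(d) For every lattice of dimension at most $cD(H)$, SIVP can be solved within factor $H$, in time polynomial in $H$ and the input length.*

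*All four statements hold for $D(t)=\ln^2t/\ln\ln t$.*

**Proof.** Assume (a), with $s$ a positive integer. In Lemma 9 take $\sigma=n^{-s}$, so that $B=4n^{s+1}$. Let $d\le cD(n)/(s+2)$. For large $n$ we have $Q\le n^{s+2}$, and hence $Q^{-d}\ge n^{-cD(n)}$. The lemma gives an approximation factor of at most $n^{2s+3}$. Choosing $n=\lfloor H^{1/(2s+3)}\rfloor$ proves (d), because $D(n)=\Theta(D(H))$.

Assume (d). Use its algorithm in Step 4 of BUNDLE, with $H=\lfloor(k/10)^{1/5}\rfloor$ and an integer $d$ satisfying $cD(H)/2\le d+1\le cD(H)$. Condition (1) holds for large $k$. The last term in Lemma 4 is $k^{-\Omega(D(k))}$, which proves (c).

Lemma 7 shows that (c) implies (b). Markov's inequality shows that (b) implies (a), with $c$ halved. The final assertion follows from Theorem 5. □

Theorem 1(2) achieves both approximation factor and running time $2^{d^{1/2+o(1)}}$. The following is the SIVP form of the hypothesis used in [21]. It says that the exponent $1/2$ cannot be lowered.

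**Hypothesis L.** There is no $\eta>0$ such that SIVP, in all large dimensions $d$, can be solved within factor $2^{d^{1/2-\eta}}$ in time $2^{d^{1/2-\eta}}$ times a polynomial in the input length.

**Corollary 11.** *Hypothesis L fails if and only if, for some $\varepsilon>0$ and $s$, a polynomial-time heuristic has waste at most $\exp(-(\ln n)^{3+\varepsilon})$ with probability at least $n^{-s}$ on uniform instances, for all large $n$.*

**Proof.** Take $D(t)=(\ln t)^\alpha$. Such a heuristic exists exactly when (a) holds for some rational $\alpha>2$. Statement (d) amounts to approximation factor and running time $2^{O(d^{1/\alpha})}$, apart from a polynomial factor in the running time. This holds for some $\alpha>2$ exactly when Hypothesis L fails. □

## 5. Greedy heuristics

A greedy heuristic, in the sense of [13], repeatedly selects an item that fits and packs as many units of it as possible. The total-value rule selects the item that contributes most. Part 2 below allows any selection rule, even one with unlimited running time.

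**Theorem 12.** *On uniform instances:*

1. *$n\ln n$ times the waste of the total-value heuristic converges in distribution to an exponential variable with mean 1.*
2. *With high probability, every greedy solution has waste at least $\exp(-9\ln^2n)$.*

**Proof.** An item of weight $w\in(1/(j+1),1/j]$, packed alone, leaves $1-jw$. The probability that it leaves at most $\delta$ is
$$\sum_{j\ge1}\min\Bigl\{\frac\delta j,\frac1{j(j+1)}\Bigr\}=\delta\ln(1/\delta)+O(\delta).$$
Let $R_1$ be the least remainder over the $n$ items. Then $\Pr[R_1>t/(n\ln n)]\to e^{-t}$ for each $t>0$. The total-value heuristic leaves $R_1$ after its first step. The least weight is of order $1/n$ in probability, so with high probability nothing more fits. This proves part 1.

With high probability all weights are at least $n^{-2}$. Each greedy step more than halves the remaining capacity, so there are at most $q=1+\lfloor2\log_2n\rfloor$ steps. A greedy solution thus has at most $q$ nonzero coordinates, each at most $n^2$. The number of such vectors is at most
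$$(n^3+1)^q=\exp\bigl((6/\ln2)\ln^2n+O(\ln n)\bigr).$$
For each fixed nonzero $x$, the probability that $1-\delta\le w\cdot x\le1$ is at most $\delta$. Since $6/\ln2<9$, a union bound proves part 2. □

We finally determine the optimal waste, and with it the limit of $p$. The counting argument uses the independent geometric multiplicities familiar from random partitions [7]. A discrete counterpart of the $\sqrt n$ scale appears in work on random numerical semigroups [14].

**Theorem 13.** *On uniform instances,*
$$\frac{-\ln(1-Z(1))}{\sqrt n}\longrightarrow\pi\sqrt{2/3}$$
*in probability. With high probability, no optimal solution gives more than half the capacity to one item. Hence $p\to0$ for every greedy rule.*

**Proof.** Error terms in this proof hold in probability. Put
$$\beta=\pi\sqrt{n/6},\qquad\psi(t)=-\ln(1-e^{-t}),\qquad\Phi(b)=\sum_i\psi(bw_i).$$
We have $\int_0^\infty\psi=\pi^2/6$ and $\int_0^\infty\psi^2<\infty$. Chebyshev's inequality therefore gives $\Phi(\tau\beta)=\beta/\tau+o(\beta)$ for each fixed $\tau\ge1$.

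Let item 1 be the lightest. With high probability, $1/(n\ln n)\le a\le(\ln n)/n$ and $\sum_i1/w_i\le n\ln^2n$. The latter follows from Markov's inequality after discarding weights below $1/(n\ln n)$. In particular $\sum_ia/w_i\le\ln^3n$.

Let $J=\{i\ne1:w_i<a\lfloor1/a\rfloor\}$. For $i\in J$ write $w_i=a(m_i+\theta_i)$, with $m_i\ge1$ an integer and $0\le\theta_i<1$. Given $a$, $J$ and the $m_i$, the vector $\theta$ is uniform. Completing a feasible vector $x$ supported on $J$ with item 1 leaves waste equal to $a$ times the fractional part of $1/a-\theta\cdot x$. We apply Lemma 6 under this conditioning.

*Lower bound on the waste.* Since $|\psi'(t)|\le1/t$, we have $\psi(\beta am_i)\le\psi(\beta w_i)+2a/w_i$. Hence the number of nonnegative integer vectors on $J$ with $a\sum m_ix_i\le C$ is at most
$$e^{\beta C}\prod_{i\in J}\bigl(1-e^{-\beta am_i}\bigr)^{-1}\le e^{(C+1)\beta+o(\beta)}. \tag{6}$$
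By (6) with $C=1$ and Lemma 6(1), every solution that uses an item of $J$ and is supported on $J\cup\{1\}$ wastes at least $e^{-2\beta-o(\beta)}$.

An item outside $J\cup\{1\}$ weighs more than $1-a$ and can only be packed alone. So every other solution uses at most one item. It wastes at least $R_1$, which exceeds $n^{-2}$ with high probability.

If one item fills more than half the capacity, deleting it leaves $a\sum m_ix_i\le1/2$. There are at most $n(1+1/a)$ choices of that item and its multiplicity. By (6) with $C=1/2$ and the same argument, all such solutions waste at least
$$e^{-3\beta/2-o(\beta)}. \tag{7}$$

*Upper bound on the waste.* Fix $\tau>1$. Given the weights, choose a nonnegative integer vector $x$ with probability $\exp(-\tau\beta\,w\cdot x-\Phi(\tau\beta))$. Its coordinates are independent geometric variables. Unconditionally, the products $w_ix_i$ are independent, with mean
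$$\int_0^1\frac{w\,dw}{e^{\tau\beta w}-1}=\frac{1+o(1)}{\tau^2n}$$
and second moment $O(\beta^{-3})$. Thus $w\cdot x=\tau^{-2}+o(1)$. Also $E[x_i\mid w]\le1/(\beta w_i)$, so $a\sum_ix_i=o(1)$.

With high probability over the weights, vectors satisfying these two estimates have total conditional probability at least $1/2$. Each has probability $e^{-2\beta/\tau+o(\beta)}$. So at least $e^{2\beta/\tau-o(\beta)}$ vectors satisfy $\sum_i(w_i+a)x_i\le1$.

These vectors are supported on $J\cup\{1\}$, and their restrictions to $J$ lie in
$$X=\Bigl\{x\in\mathbb Z_{\ge0}^J:\ a\sum_i(m_i+1)x_i\le1\Bigr\}.$$
The set $X$ is determined by the conditioning, and all its members are feasible. Restriction is at most $(1+1/a)$-to-one, and a ray contains at most $1/a$ nonzero points of $X$. Hence $X$ contains $N\ge e^{2\beta/\tau-o(\beta)}$ pairwise nonparallel nonzero vectors. Lemma 6(2), with $\delta=n/N$, gives waste at most $e^{-2\beta/\tau+o(\beta)}$.

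Letting $\tau$ decrease to 1 proves the limit, since $2\beta=\pi\sqrt{2n/3}$. Comparison with (7) proves the second assertion. The first greedy step always fills more than half the capacity, so the probability that it agrees with an optimal solution tends to zero. □

## 6. Conclusion

For uniform subset-sum instances, the accuracy attainable in polynomial time is determined by the worst-case complexity of lattice approximation. The same accuracy is attainable for general instances in which many units of a densest item fit, up to the average integrality gap at a smaller capacity.

Three questions remain. First, can the factor $\ln\ln n$ be removed from Theorem 8? By Theorem 10, this is exactly the question of solving SIVP with approximation factor and running time $2^{O(\sqrt d)}$.

Second, Theorem 5 compares capacities whose ratio is $kn$. The factor $n$ arises because a bundle may contain every useful item. Sparser bundles might remove it.

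Finally, the heuristic depends on large multiplicities. It would be useful to know how small the supply of each item can be before precision beyond $\exp(-O(\ln^2n))$ is lost.
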